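\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbf E}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Lap}{\mathbf{Lap}}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}

\title{The Computational Cost of Beating the Generic\\ Differentially Private Distribution Tester}
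\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much computation is needed to make a distribution tester private with few additional samples.
A generic method turns any $s$-sample tester over $[n]$ into a $\xi$-differentially private tester with
$O(s/\xi)$ samples. Aliakbarpour, Diakonikolas and Rubinfeld showed that for identity and closeness far fewer
samples suffice, at no computational cost. We determine what such a saving costs for a general property.
Saving a factor $t$ takes $n^{\Theta(t)}$ calls to the non-private tester and, under the Exponential Time
Hypothesis, running time $n^{\tilde\Theta(t^2)}$. The time lower bound holds for an explicit property and for all
private testers, black-box or not. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the generic method is optimal up to
a constant factor among polynomial-time methods.
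\end{abstract}

\section{Introduction}

A distribution tester receives independent samples from an unknown distribution over a large domain $[n]$. It must
decide whether the distribution has a given property or is far from having it. When the samples are records of
individuals, one also wants the verdict to be differentially private.

Aliakbarpour, Diakonikolas and Rubinfeld~\cite{ADR17} describe two ways to achieve this. The first is generic
(their Theorem B.1). Running an $s$-sample tester on a random chunk of the data, and occasionally flipping its
answer, gives a $\xi$-private tester with $O(s/\xi)$ samples. The second is to add noise to the statistic inside a
particular tester. For identity and closeness this is much better. For instance, uniformity at constant accuracy
takes $O(\sqrt{n/\xi})$ samples in the sublinear regime instead of $O(\sqrt n/\xi)$, and the private tester is
essentially as fast as the non-private one. The private sample complexity of these two problems has since been
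settled~\cite{ASZ18,Zha21}. We ask how far the improvement extends to other properties. Can every fast tester be
turned into a fast private tester that uses $o(s/\xi)$ samples?

\medskip
\noindent{\bf Our Contributions}
The answer is no, and we find the trade-off between samples and computation. Fix the accuracy to be a constant. Say
that a private tester \emph{saves a factor $t$} if it uses at most $s/(t\xi)$ samples.

\begin{itemize}
\item \emph{Running time} (Theorem~\ref{thm:time}, our main result). We construct a property with an $s$-sample
tester that runs in time $\poly(s,\log n)$. Under the randomized Exponential Time Hypothesis (ETH), every private
tester for it that saves a factor $t$ needs time
\[ n^{\,t^2/\mathrm{polylog}(t\log n)} . \]
The obstacle is computational: with unlimited time, $O(t^2+1/\xi)$ samples suffice.

\item \emph{Number of calls} (Theorem~\ref{thm:calls}). Unconditionally, a black-box transformation that saves a
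factor $t$ makes $n^{\Omega(t)}$ calls to the non-private tester.

\item \emph{A matching transformation} (Theorem~\ref{thm:upper}). Every tester can be made private with
$O(s/(t\xi)+st\log(ns))$ samples, $(ns)^{O(t)}$ calls and $(ns)^{O(t^2\log s)}$ further steps. The accuracy parameter
changes from $\epsilon/2$ to $\epsilon$. Both lower bounds allow any constant loss of this kind.
\end{itemize}

Suppose that $s\le n$, and that $t$ lies between a large constant and a small multiple of
$\min\{(\xi\log n)^{-1/2},\,s/\log n,\,n^{c}\}$, for a small constant $c>0$. Then the bounds match: a saving of $t$
costs $n^{\Theta(t)}$ calls and $n^{\tilde\Theta(t^2)}$ time, where $\tilde\Theta$ hides powers of $\log s$. Put
differently, in this range the number of samples that can be guaranteed in time $T$ is
\[ \tilde\Theta\!\left(\frac{s}{\xi}\sqrt{\frac{\log n}{\log T}}\right). \]

The time lower bound has three notable special cases. In time $\poly(s,1/\xi,\log n)$ only a constant factor can be
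saved, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. In time polynomial in the domain size $n$, only a factor
$(\log\log n)^{O(1)}$ can be saved under ETH. Finally, the saving $t=\xi^{-1/2}$, which~\cite{ADR17} obtain for
uniformity by adding one Laplace variable, requires time $n^{\tilde\Omega(1/\xi)}$ in general. Up to logarithms in
the exponent, this is the cost of trying all ways to change $1/\xi$ records.

\medskip
\noindent{\bf Technical Overview}
A tester that saves a factor $t$ cannot react to a part of the distribution of mass $t/(6s)$. The non-private tester
sees about $t/6$ samples from such a part. We therefore let the bulk of the distribution describe a formula, and we
put a satisfying assignment in the small part. The non-private tester only has to verify the assignment, while the
private tester has to decide satisfiability without it.

If the tester must read the whole assignment, the formula can have only $O(t\log n)$ variables. This simple
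construction gives hardness $n^{O(t)}$ at best. To get the exponent $t^2$, we cut the assignment into $\Theta(t^2)$
pieces, of which the tester sees only $\Theta(t)$. That is enough to test that the pieces are uniformly represented.
By the birthday paradox, it is also enough to find two pieces that contradict each other. We arrange that a
distribution with few contradictions can be repaired by erasing a few clauses, so that the procedure is a tester for
the property against all distributions.

For the upper bound, we take a chunk of $b\approx st\log(ns)$ samples and consider the acceptance probability of the
tester on a random $s$-subsample. If the distribution is far from the property, this quantity stays small however
we change $k\approx t^2\log(ns)$ records. If the distribution has the property, any $k$ erased records can be
refilled with only $O(t^2)$ distinct values so that the quantity is large. Searching for these values gives the
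exponent $t^2$ in the running time. A subsample typically meets only $O(t)$ refilled positions, which gives the
exponent $t$ in the number of calls.

\medskip
\noindent{\bf Related Work}
The generic method is a form of subsample-and-aggregate~\cite{NRS07}. It appears in~\cite{ADR17,CDK17} and was
recently extended to interactive proofs~\cite{DDTZ26}. For particular properties, private lower bounds are usually
proved by coupling~\cite{ASZ18}. Such bounds hold regardless of running time, so they cannot exhibit the gap studied
here. We are not aware of an earlier trade-off between time and samples for making general testers private.

Private evaluation of black-box functions is studied in~\cite{LRSS25,SS25}, and the case of monotone statistics
in~\cite{FDY22,BLMS26}. Trade-offs in which a saving in data costs exponentially many evaluations, with lower bounds
on the number of evaluations, are familiar from this line of work; see in particular Steinke and
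Steinke~\cite{SS25}. Their guarantee needs the function to be accurate on all evaluated subsets, which a tester with
constant error need not be. The low-sensitivity statistic in Algorithm~\ref{alg:private} is taken
from~\cite{FDY22,LRSS25,SS25}. Its analysis is closest to work on subsampling against adaptive
adversaries~\cite{BLMT22,BV24}. Blanc and Valiant~\cite{BV24} prove a statement like our Lemma~\ref{lem:sound} for
chunks of size $O(s^4\log^2 n)$. Our proof uses the same underlying idea, conditioning to remove
correlations~\cite{RT12}, but the running time requires a chunk size close to $st$.

Computational barriers in differential privacy are well known for tasks with long outputs, such as generating
synthetic data~\cite{UV11}. Georgiev and Hopkins~\cite{GH22} derived such barriers for estimation and for learning
parities from the fact that privacy implies robustness, and our reductions start from the same fact. Hiding a proof
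in a small part of the input is due to Fischer and Fortnow~\cite{FF06}. Verifying a formula of size $N$ from about
$\sqrt N$ random pieces of an assignment, by a uniformity test and a consistency test, comes from work on
unentangled provers~\cite{ABDFS09,CD10}; see also birthday repetition~\cite{AIM14}.

\section{Preliminaries}

\noindent{\bf Notation and Basic Definitions.}
We write $U_n$ for the uniform distribution over $[n]$, $p^m$ for the law of $m$ independent samples from $p$, and
$\tv(p,q)=\|p-q\|_1/2$. The symbol $\log$ has base two, and $\KL$ is relative entropy in nats. A \emph{property} $\cP$
is a set of distributions over $[n]$. A distribution $p$ is \emph{$\epsilon$-far} from $\cP$ if
$\|p-q\|_1\ge\epsilon$ for all $q\in\cP$. An \emph{$\epsilon$-tester} accepts each $p\in\cP$, and rejects each
$\epsilon$-far $p$, with probability at least $2/3$. Throughout, $\epsilon,\xi\in(0,1]$, and $n\ge2$, $s$ and $t$ are
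positive integers.

\medskip
\noindent{\bf Differential Privacy.}
Two datasets in $[n]^m$ are \emph{neighbors} if they differ in one position.

\begin{definition}
An algorithm $\cB$ is \emph{$\xi$-private} if $\Pr[\cB(X)\in S]\le e^\xi\Pr[\cB(X')\in S]$ for all neighbors $X,X'$
and all sets $S$ of outputs. An \emph{$(\epsilon,\xi)$-private tester} is a $\xi$-private $\epsilon$-tester.
\end{definition}

We prove the lower bounds for $(1,\xi)$-private testers, so they hold for every $\epsilon\le1$. They also hold for
$(\xi,\delta)$-privacy, with $\xi+\delta$ in place of $\xi$. Appendix~\ref{app:general} has the two facts about
privacy that we need.

\medskip
\noindent{\bf Computational Complexity.}
By ETH we mean that no bounded-error randomized algorithm decides satisfiability of 3CNF formulas with $N$ clauses in
time $2^{o(N)}$. By sparsification~\cite{IPZ01}, this follows from the usual version in terms of variables. We use
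the PCP theorem in the following form.

\begin{theorem}[Dinur~\cite{Din07}]\label{thm:pcp}
There are constants $a,\gamma>0$ and a polynomial-time map from 3CNF formulas $F$ with $N\ge2$ clauses to 3CNF
formulas $F'$ with $O(N\log^aN)$ variables and clauses, with the following guarantee. If $F$ is satisfiable, so is
$F'$. Otherwise every assignment violates at least a $\gamma$ fraction of the clauses of $F'$.
\end{theorem}

\section{Lower Bounds on the Running Time}

We first give the property that yields the tight bound. We then give a simpler and more natural property, whose
hardness is weaker and rests on a cryptographic assumption.

\subsection{A Hard Property via Collisions}\label{sec:hard}

Fix $\epsilon$, and let $C_1$ be a sufficiently large constant depending on $\epsilon$. Given $n=2^d$, $s$ and $t$,
set
\[
K=\big\lfloor (t/C_1)^2\big\rfloor,\qquad w=\Big\lfloor \frac{d}{15\log(td)}\Big\rfloor,\qquad V=Kw,\qquad
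\eta=\frac{t}{6s}.
\]
A \emph{block} is either the empty list or a list of $w$ clauses, each consisting of three literals over $V$ fixed
variables. A \emph{certificate} for a block selects one literal from each of its clauses, and never selects both a
literal and its negation. The empty block has one certificate, the empty one. Two certificates are \emph{consistent}
if neither selects the negation of a literal selected by the other. Blocks that have pairwise consistent
certificates are simultaneously satisfiable.

A \emph{record} is a triple $(v,\phi,\sigma)$. Its \emph{index} $v$ lies in $[K]$ and its \emph{content} $\phi$ is a
block. The record is \emph{plain} if $\sigma=\bot$, and \emph{annotated} if $\sigma$ is a certificate for $\phi$. For
the parameters considered below, the number of records is at most
\[ K\big((2V)^{3w}+1\big)(3^w+1)\le (2V)^{5w}\le (td)^{15w}\le n . \]
We encode records as elements of $[n]$ in mixed radix. Each remaining element of $[n]$ is treated as a plain record
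of index $1$, with a content of its own that is not a block. Two records \emph{conflict} if they have the same index
and different contents, or if both are annotated and their certificates are inconsistent.

\begin{definition}
A distribution belongs to $\cP_{n,s,t}$ if it has the following form, for some blocks $\phi_1,\dots,\phi_K$ with
pairwise consistent certificates $\sigma_1,\dots,\sigma_K$. Choose $v\in[K]$ uniformly. Output $(v,\phi_v,\sigma_v)$
with probability $\eta$, and $(v,\phi_v,\bot)$ otherwise.
\end{definition}

Algorithm~\ref{alg:nonprivate} tests this property. It uses a polynomial-time $\alpha$-tester for uniformity over
$[K]$ with error probability $1/20$, which needs $O(\sqrt K/\alpha^2)$ samples~\cite{Pan08,CDVV14}.

\begin{algorithm}[ht]
\caption{The non-private tester for $\cP_{n,s,t}$}\label{alg:nonprivate}
\begin{algorithmic}[1]
\State Draw $s$ samples, and set $\alpha\gets\epsilon/20$.
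\State Output \reject{} unless the number of annotated samples lies in $[t/12,\,t/3]$.\label{ln:count}
\State Run the $\alpha$-tester for uniformity on the indices of the first $\lceil t/12\rceil$ plain samples, and
again on those of the first $\lceil t/12\rceil$ annotated samples. Output \reject{} if either run
rejects.\label{ln:unif}
\State Output \reject{} if two samples conflict, and \accept{} otherwise.\label{ln:conflict}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:time}
For every $\epsilon\in(0,1]$ there are constants $C\in\mathbb N$ and $c>0$ such that the following hold whenever
$n=2^d$, $C\le t\le s/C$ and $t^C\le n$, for every $\xi\in(0,1]$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:nonprivate} is an $\epsilon$-tester for $\cP_{n,s,t}$. It uses $s$ samples and
$\poly(s,d)$ time.
\item[(ii)] The property $\cP_{n,s,t}$ has an $(\epsilon,\xi)$-private tester with $O(t^2+1/\xi)$ samples.
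\item[(iii)] Any $(1,\xi)$-private tester for $\cP_{n,s,t}$ with at most $s/(t\xi)$ samples and running time $T$ can
be used to decide, with bounded error and in time $T\cdot\poly(t,d)$, the satisfiability of 3CNF formulas whose
number of clauses is at most
\[ N=\frac{c\,t^2d}{\log^{a+1}(td)} . \]
\end{enumerate}
\end{theorem}

The main step is the soundness claim in (i). We draw one representative record for each index and type. Either the
representatives contain many disjoint conflicting pairs, and the tester sees one of them, or erasing a few blocks
produces a nearby member of the property. The proof is in Appendix~\ref{app:time}, along with that of the next
corollary.

\begin{corollary}\label{cor:time}
Let $n=2^d$, and let $s,t,\xi$ be functions of $d$ that meet the conditions of Theorem~\ref{thm:time} for all large
$d$. Assume that $t$ is computable in time $\poly(d)$ and that $t(d+1)=\Theta(t(d))$. Let $\cB$ be an algorithm that,
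for each such $d$, is a $(1,\xi)$-private tester for $\cP_{n,s,t}$ with at most $s/(t\xi)$ samples.
\begin{enumerate}
\item[(a)] Under ETH, $\cB$ does not run in time $n^{o(t^2/\log^{a+1}(td))}$. In particular, if
$t=\lceil(\log\log n)^{a/2+1}\rceil$, then $\cB$ does not run in time $\poly(n)$.
\item[(b)] If $t=C$ and $\cB$ runs in time $\poly(d)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{enumerate}
\end{corollary}

Taking $s$ and $1/\xi$ polynomial in $d$ in part (b) shows that the generic bound $O(s/\xi)$ cannot be improved in
polynomial time, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

A single property can serve for all $t$ at once. For each admissible power of two $t$, place $\cP_{n,s,t}$ on its own
copy of $[n]$, and take the union. The tester uses one extra sample to choose a copy. It then runs
Algorithm~\ref{alg:nonprivate}, treating the other copies as elements that encode no record. The distributions built
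in the proof of (iii) lie within one copy, so they are at distance $2$ from the properties on the other copies, and
(iii) continues to hold.

\subsection{A Natural Property via Noisy Parities}

Let $\cH_d$ be the set of distributions over $\mathbb F_2^d$ whose support lies in a proper linear subspace. The
decision version of learning parities with noise (LPN) at rate $\tau$ is to distinguish uniform samples from samples
$(x,\langle x,z\rangle+\beta)$. Here $z\in\mathbb F_2^{d-1}$ is a random secret, $x$ is uniform, and $\beta$ is an
independent bit that equals $1$ with probability $\tau$.

\begin{proposition}\label{prop:lpn}
The property $\cH_d$ has a polynomial-time $\epsilon$-tester with $O(d/\epsilon)$ samples, and an
$(\epsilon,\xi)$-private tester with $O(d/\epsilon+1/(\epsilon\xi))$ samples. Any $(1,\xi)$-private tester for it
with at most $1/(6\tau\xi)$ samples solves decision LPN at rate $\tau$ with advantage at least $1/6$.
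\end{proposition}

No polynomial-time algorithm is known at rate $\tau=(\log^2d)/d$, and hardness at this rate has been used as a
cryptographic assumption~\cite{BLVW19}. Under it, and for $1/\xi\le\poly(d)$, polynomial-time private testers need
$\Omega(d/(\xi\log^2d))$ samples, although $O(d+1/\xi)$ suffice without a time limit. The short proof follows the
approach of~\cite{GH22} and is in Appendix~\ref{app:lpn}.

\section{Lower Bound on the Number of Calls}

Fix $n,s,\epsilon$ and $\xi$. A \emph{black-box transformation} is an oracle algorithm $\cT$ with the following
guarantee: whenever $\cA$ is an $s$-sample $\epsilon$-tester for a property $\cP$, the algorithm $\cT^{\cA}$ is a
$(1,\xi)$-private tester for $\cP$. The generic method is such a transformation, and it makes $O(1)$ calls.

\begin{theorem}\label{thm:calls}
For every $\epsilon\in(0,1]$ there is a constant $C$ such that the following holds when $C\le t\le s/C$ and
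$t^2\le n$. Every black-box transformation that uses at most $s/(t\xi)$ samples makes at least
$\frac16\big(\frac{n-2}{t}\big)^{t/20}=n^{\Omega(t)}$ calls in the worst case.
\end{theorem}

Here the small part of the distribution is uniform on a secret set. To give the answer that privacy forces on it,
the transformation must guess $t/20$ elements of this set in one call. The proof is in Appendix~\ref{app:calls}.

\section{A Matching Private Tester}

We now show that one transformation attains both exponents. Let $\cA$ be an $s$-sample $(\epsilon/2)$-tester for
$\cP$, and let $t\le\epsilon^2s/\ln(ns)$. First replace $\cA$ by the majority vote of a sufficiently large constant
number of independent runs, and write $s$ for the new sample size. We may then assume that
\begin{equation}\label{eq:setup}
\cA\text{ errs with probability at most }\tfrac1{100}\quad\text{and}\quad \epsilon^2s\ge640\,tL,
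\qquad\text{where } L=\lceil\ln(ens)\rceil .
\end{equation}
Set
\[ b=100\,stL,\qquad r=100\,t^2,\qquad k=rL,\qquad R=\big\lceil200\ln(200\,b^kn^r)\big\rceil . \]
Note that $k/b=t/s$ and $b\le s^2$.

A \emph{random tuple} $I$ is a uniformly random sequence of $s$ distinct elements of $[b]$. For $Y\in[n]^b$ we write
$Y_I\in[n]^s$ for the corresponding entries. We split each $k$-element set $B\subseteq[b]$, in increasing order,
into $r$ \emph{groups} of $L$ positions. A \emph{$B$-completion} of $X\in[n]^b$ is a sequence that agrees with $X$
outside $B$ and is constant on each group. There are $n^r$ of them, and they do not depend on the entries of $X$ in
$B$.

\begin{algorithm}[ht]
\caption{The private tester with parameter $t$}\label{alg:private}
\begin{algorithmic}[1]
\State Draw $M=\lceil4/(k\xi)\rceil$ chunks of $b$ samples. Let $X$ be a uniformly chosen chunk.
\State Draw independent random tuples $I_1,\dots,I_R$.
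\State For $j\in[R]$ and $y\in[n]^s$, let $A_j(y)\in\{0,1\}$ indicate that an independent run of $\cA$ accepts $y$.
Compute each such value when it is first needed, and store it.
\For{each $k$-element set $B\subseteq[b]$ and each $B$-completion $Y$ of $X$}
  \State $\hat f(B,Y)\gets\frac1R\sum_{j\,:\,|I_j\cap B|\le20t}A_j(Y_{I_j})$
\EndFor
\State Call $B$ \emph{repairable} if $\hat f(B,Y)\ge0.6$ for some $B$-completion $Y$.
\State $Z\gets$ the smallest size of a set $H\subseteq[b]$ that is contained in no repairable set.
\State Output \accept{} with probability $\frac16+\frac23\cdot\frac{Z}{k+1}$, and \reject{} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\cA$ be an $s$-sample $(\epsilon/2)$-tester for a property $\cP$ over $[n]$, and let
$1\le t\le\epsilon^2s/\ln(ns)$. Then Algorithm~\ref{alg:private} is an $(\epsilon,\xi)$-private tester for $\cP$ with
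\[ O\!\left(\frac{s}{t\xi}+st\log(ns)\right) \]
samples. It makes $(ns)^{O(t)}$ calls to $\cA$. Apart from these calls and from reading its input, it runs in time
$(ns)^{O(t^2\log s)}$.
\end{theorem}

The statistic $Z$ has sensitivity one whatever $\cA$ does, which gives privacy. For accuracy, we show that with good
probability every set is repairable when $p\in\cP$, and no set is repairable when $p$ is far from $\cP$. The proof is
in Appendix~\ref{app:upper}.

\appendix

\section{Two Facts about Differential Privacy}\label{app:general}

The \emph{sensitivity} of a statistic is its largest change between neighboring datasets. The first fact is the
Laplace mechanism: if $g$ has sensitivity at most $\lambda$, then any function of $g(X)+\Lap(\lambda/\xi)$ is
$\xi$-private. The second is a basic case of the coupling method of~\cite{ASZ18}. It is the only use of privacy in
our hardness proofs.

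\begin{lemma}\label{lem:tolerance}
Let $\cB$ be a $\xi$-private algorithm on $m$ samples. Its acceptance probabilities under $p^m$ and $q^m$ differ by at
most $m\xi\,\tv(p,q)$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the acceptance probabilities on two neighbors. Then $P'\ge e^{-\xi}P\ge P-\xi$. (Under
$(\xi,\delta)$-privacy we get $P'\ge P-\xi-\delta$ instead.) Couple the two samples coordinate by coordinate so that
their expected Hamming distance is $m\,\tv(p,q)$, and change the differing entries one at a time.
\end{proof}

\section{Proof of Theorem~\ref{thm:time} and Corollary~\ref{cor:time}}\label{app:time}

We choose $C_1$ large in terms of $\alpha=\epsilon/20$, and then $C$ large in terms of $C_1$, $\alpha$ and $\gamma$.
Since $t\ge C$, $s\ge Ct$ and $d\ge C\log t$, we may assume that
\[ K\ge t,\qquad w\ge 8/\gamma,\qquad 4\eta\le\alpha . \]
Since $t\ge C_1\sqrt K$, the uniformity tester has enough samples in Line~\ref{ln:unif}. For a sequence of blocks
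$\phi=(\phi_1,\dots,\phi_K)$, let $G_\phi$ be the uniform distribution on the $K$ plain records $(v,\phi_v,\bot)$. A
member of $\cP=\cP_{n,s,t}$ with blocks $\phi$ is at total variation distance $\eta$ from $G_\phi$.

\subsection*{Part (i): the non-private tester}

The bound on the running time is immediate. Write $p=(1-\theta)p_0+\theta p_1$, where $p_0$ is supported on plain
records and $p_1$ on annotated records. Given the types of the samples, the plain ones are independent draws from
$p_0$ and the annotated ones are independent draws from $p_1$.

\medskip\noindent{\bf Completeness.}
Let $p\in\cP$. The number of annotated samples is binomial with mean $t/6$, so Line~\ref{ln:count} rejects with
probability $e^{-\Omega(t)}\le1/20$. Both index distributions are uniform, so Line~\ref{ln:unif} rejects with
probability at most $2/20$. No two records in the support of $p$ conflict. The tester thus accepts with probability at
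least $17/20$.

\medskip\noindent{\bf Soundness.}
Let $p$ be $\epsilon$-far from $\cP$. If $\theta\notin[\eta/4,4\eta]$, the number of annotated samples has mean below
$t/24$ or above $2t/3$, and Line~\ref{ln:count} rejects with probability $1-e^{-\Omega(t)}$. If the index distribution
of $p_0$ or of $p_1$ is $\alpha$-far from uniform, then Line~\ref{ln:count} or Line~\ref{ln:unif} rejects with
probability at least $19/20$. Assume from now on that neither case occurs.

Call an index \emph{good} if it has probability at least $1/(2K)$ under both $p_0$ and $p_1$. Each of the two
conditions fails for at most $2\alpha K$ indices, so at most $4\alpha K$ indices are not good. A \emph{cell} is the
set of records with a given index and a given type. Both cells of a good index have $p$-mass at least $\eta/(8K)$.

We generate the sample as follows. First draw a \emph{representative} of each cell, independently, from $p$
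conditioned on that cell. For a cell of mass zero use any fixed member. Then draw the cells of the $s$ samples,
independently of the representatives. The first sample in each cell is its representative, and later ones are fresh
draws from the conditional distribution. The resulting sample has law $p^s$.

\begin{lemma}\label{lem:pairs}
With probability at least $19/20$, there are at least $\alpha K$ disjoint pairs of cells, all with good indices, such
that the two representatives in each pair conflict.
\end{lemma}

\begin{proof}
Condition on the annotated representatives $(v,\psi_v,\sigma_v)$. Join two good indices if their certificates are
inconsistent, and take a maximal matching in this graph. If it has at least $\alpha K$ edges, we are done.

Otherwise let $W$ be the set of unmatched good indices. Then $|[K]\setminus W|\le6\alpha K$. By maximality, the
certificates $\sigma_v$ with $v\in W$ are pairwise consistent. Keep $(\psi_v,\sigma_v)$ for $v\in W$, and use the
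empty block and certificate for $v\notin W$. This defines a sequence of blocks $\psi'$ and a distribution $q\in\cP$.

For $v\in W$, let $\rho_v$ be the probability that the plain representative of index $v$ has content different from
$\psi_v$. Making the index distribution of $p_0$ uniform, while keeping the conditional distributions, moves $p_0$ by
at most $\alpha/2$ in total variation. Hence
\[ \tv(p_0,G_{\psi'})\le\frac\alpha2+6\alpha+\frac1K\sum_{v\in W}\rho_v . \]
Since $p$ is $\epsilon$-far from $\cP$, and $\theta\le\alpha$ and $\eta\le\alpha/4$,
\[
10\alpha\le\tv(p,q)\le\theta+\tv(p_0,G_{\psi'})+\eta\le8\alpha+\frac1K\sum_{v\in W}\rho_v .
\]
So $\sum_{v\in W}\rho_v\ge2\alpha K$. The plain representatives are independent. By the Chernoff bound, with
probability at least $1-e^{-\alpha K/4}\ge19/20$, there are at least $\alpha K$ indices in $W$ whose plain and
annotated representatives have different contents. These give the required pairs.
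\end{proof}

Fix representatives and pairs as in Lemma~\ref{lem:pairs}. The tester rejects if the sample hits both cells of some
pair. If the number of draws were Poisson with mean $s/2$, distinct cells would be hit independently. Each cell in
our pairs would be hit with probability at least
\[ 1-\exp\Big(-\frac{s\eta}{16K}\Big)=1-\exp\Big(-\frac{t}{96K}\Big)\ge\frac{t}{192K}, \]
where we used $t\le K$. The Poisson variable exceeds $s$ with probability $e^{-\Omega(s)}$, and additional draws can
only hit more cells. The probability that $s$ draws hit no complete pair is therefore at most
\[
\exp\Big(-\alpha K\Big(\frac{t}{192K}\Big)^2\Big)+e^{-\Omega(s)}
\le\exp\Big(-\frac{\alpha C_1^2}{192^2}\Big)+e^{-\Omega(s)}\le\frac1{10}.
\]
The tester thus rejects with probability at least $17/20$.

\subsection*{Part (ii): a private tester with unlimited time}

Let $\hat p$ be the empirical distribution of $m$ samples $X$, and let $g(X)=\min_{q\in\cP}\tv(\hat p,q)$. This
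statistic has sensitivity at most $1/m$. Every $q\in\cP$ has support of size $2K$, and for every distribution $p'$ we
have $\tv(p',q)=\max_{S\subseteq\mathrm{supp}(q)}(q(S)-p'(S))$. Therefore
\[ \Big|g(X)-\min_{q\in\cP}\tv(p,q)\Big|\le\max_{|S|\le2K}|\hat p(S)-p(S)| . \]
The sets of size at most $2K$ have VC dimension at most $2K$. By uniform convergence, the right side is at most
$\epsilon/10$ with probability at least $9/10$ once $m$ is a large multiple of $K/\epsilon^2$. The noise
$\Lap(1/(m\xi))$ is at most $\epsilon/10$ in absolute value with probability at least $9/10$ once
$m\ge30/(\epsilon\xi)$. Accepting when the noisy statistic is below $\epsilon/4$ gives the claimed tester.

\subsection*{Part (iii): the reduction}

Let $\cB$ be the private tester, and let $m\le s/(t\xi)$ be its sample size, so that $m\xi\eta\le1/6$. Given a formula
$F$ with at most $N$ clauses, compute the formula $F'$ of Theorem~\ref{thm:pcp}. We have $V=\Theta(t^2d/\log(td))$, so
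for small enough $c$ the number $V'$ of variables of $F'$ is at most $\gamma V/4$. Form blocks $\phi_1,\dots,\phi_K$ by
drawing all $Kw$ clauses independently and uniformly from $F'$. Run $\cB$ on samples from $G_\phi$. Each sample is
produced on demand in time $\poly(t,d)$.

Suppose that $F$ is satisfiable. A satisfying assignment of $F'$ gives pairwise consistent certificates for all the
blocks. Hence $G_\phi$ is at total variation distance $\eta$ from a member of $\cP$. By Lemma~\ref{lem:tolerance},
$\cB$ accepts with probability at least $2/3-1/6=1/2$.

Suppose that $F$ is unsatisfiable. A fixed assignment satisfies each block independently with probability at most
$e^{-\gamma w}$. We have $K\le\gamma V/8$. By a union bound over assignments and sets of blocks, the probability that
some assignment satisfies at least $K/2$ blocks is at most
\[ 2^{V'}\,2^K\,e^{-\gamma wK/2}\le e^{3\gamma V/8-\gamma V/2}\le e^{-K}\le\frac1{100}. \]
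Assume that this does not happen, and let $q\in\cP$ have blocks $\psi$. The blocks $\psi_v$ are simultaneously
satisfiable, so $\phi_v\ne\psi_v$ for more than $K/2$ indices. Thus $G_\phi$ puts mass more than $1/2$ outside the
support of $q$, and $\|G_\phi-q\|_1\ge1$. It follows that $\cB$ accepts with probability at most $1/3+1/100$ overall.

A constant number of independent repetitions distinguishes the two cases. \qed

\subsection*{Proof of Corollary~\ref{cor:time}}

Let $N(d)$ be the bound in part (iii). Then $N(d)\to\infty$ and $N(d+1)=\Theta(N(d))$. Given a formula with $N_0$
clauses, where $N_0$ is large, find the least $d$ with $N(d)\ge N_0$. For this $d$ we have $N(d)=O(N_0)$ and
$t,d\le\poly(N_0)$. Part (iii) decides the formula in time $T\cdot\poly(N_0)$, where $T$ is the running time of
$\cB$.

If $T=n^{o(t^2/\log^{a+1}(td))}=2^{o(N(d))}$, the total time is $2^{o(N_0)}$, contradicting ETH. For
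$t=\lceil(\log d)^{a/2+1}\rceil$ we have $N(d)=\Theta(d\log d)$, so $\poly(n)=2^{o(N(d))}$. This proves (a). If
$T=\poly(d)$, the total time is $\poly(N_0)$, which proves (b). \qed

\section{Proof of Proposition~\ref{prop:lpn}}\label{app:lpn}

The total variation distance from $p$ to $\cH_d$ is $\min_{u\ne0}\Pr_{x\sim p}[\langle u,x\rangle=1]$. Given $m$
samples, let $g=\min_{u\ne0}|\{i:\langle u,x_i\rangle=1\}|$. If $p\in\cH_d$, then $g=0$. If $p$ is $\epsilon$-far, the
Chernoff and union bounds give $g\ge\epsilon m/4$ with probability at least $1-2^de^{-\epsilon m/16}$. Gaussian
elimination decides whether $g=0$, which gives the non-private tester. Since $g$ has sensitivity one, comparing
$g+\Lap(1/\xi)$ with $\epsilon m/8$ gives the private tester.

The uniform distribution is $1$-far from $\cH_d$, so a $1$-tester accepts it with probability at most $1/3$. For every
secret, the LPN distribution is within total variation distance $\tau$ of its noiseless version, which lies in
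$\cH_d$. By Lemma~\ref{lem:tolerance}, a private tester with $m\le1/(6\tau\xi)$ accepts it with probability at least
$1/2$. \qed

\section{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

Let $\Delta_i$ be the point mass at $i$, and let $\eta=t/(6s)$. For a $t$-element set $z\subseteq\{3,\dots,n\}$, let
$p_z$ put mass $1-\eta$ on the element $1$ and mass $\eta/t$ on each element of $z$. Define
\[ \cP_0=\{\Delta_2\},\qquad\cP_z=\{\Delta_2,p_z\}. \]
The tester $\cA_0$ accepts exactly when all $s$ samples equal $2$. The tester $\cA_z$ accepts in that case too. It also
accepts if at most $t/3$ samples differ from $1$, all of these lie in $z$, and they take at least $t/20$ distinct
values. It rejects all other inputs.

We check that these are $\epsilon$-testers when $C$ is large. Both accept $\Delta_2$. Under $p_z$, the number of
samples different from $1$ lies in $[t/12,t/3]$ with probability $1-e^{-\Omega(t)}$. Given such a number, each of
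these samples takes a new value with conditional probability at least $2/3$. The number of distinct values then
dominates a binomial variable with mean at least $t/18$. So $\cA_z$ accepts $p_z$ with probability
$1-e^{-\Omega(t)}$.

If $p$ is $\epsilon$-far from $\Delta_2$, then all samples equal $2$ with probability at most $(1-\epsilon/2)^s$. If
$p$ is $\epsilon$-far from $p_z$, then $1-p(1)\ge\epsilon/2-\eta\ge\epsilon/4$. The number of samples different from
$1$ then has mean at least $\epsilon s/4\ge t$, and it exceeds $t/3$ with probability $1-e^{-\Omega(t)}$. Hence $\cA_0$
and $\cA_z$ are $\epsilon$-testers for $\cP_0$ and $\cP_z$.

Now let $\cT$ make at most $Q$ calls, and run it on the dataset $(1,\dots,1)$. Since $\Delta_1$ is $1$-far from
$\cP_0$, the algorithm $\cT^{\cA_0}$ accepts with probability at most $1/3$. Since $\tv(\Delta_1,p_z)=\eta$,
Lemma~\ref{lem:tolerance} shows that $\cT^{\cA_z}$ accepts with probability at least $1/2$, for every $z$.

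Choose $z$ uniformly at random. The two oracles can differ on a fixed query only if at least $t/20$ specified
elements all lie in $z$. This has probability at most $(t/(n-2))^{t/20}$. Fix the coins of $\cT$, which fixes its
queries to $\cA_0$. The run with $\cA_z$ is identical unless the oracles differ on one of these queries. Averaging
over the coins gives $Q\,(t/(n-2))^{t/20}\ge1/2-1/3$, as claimed. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the normalization~\eqref{eq:setup}, which changes the sample size and the number of calls by constant factors.
No set of size $k+1$ is contained in a repairable set, so $0\le Z\le k+1$. If no set is repairable, then $Z=0$. If
every $k$-element set is repairable, then $Z=k+1$.

\subsection*{Correctness}

For $Y\in[n]^b$, let $f(Y)$ be the probability that $\cA$ accepts $Y_I$, over a random tuple $I$ and the coins of
$\cA$. The function $f$ is invariant under permutations of the positions. The first lemma gives completeness and the
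second gives soundness.

\begin{lemma}\label{lem:complete}
For every $X\in[n]^b$ and every $k$-element set $B\subseteq[b]$, some $B$-completion $Y$ of $X$ has
$f(Y)\ge f(X)-1/200$.
\end{lemma}

\begin{proof}
Let $\pi$ be a uniformly random injection from the $r$ groups into $B$. Form $Y$ by filling each group $g$ with the
value $X_{\pi(g)}$. Let $I$ be an independent random tuple.

We define a tuple $I'$ by changing the entries of $I$ that lie in $B$. If $I$ meets each group at most once, replace
an entry in group $g$ by $\pi(g)$. In this case $Y_I=X_{I'}$. Otherwise replace these entries by a fresh uniform
sequence of distinct elements of $B$. In both cases, given $I$, the new entries form a uniform sequence of distinct
elements of $B$. So $I'$ is also a random tuple, and
\[
\E_\pi f(Y)\ge f(X)-\Pr[I\text{ meets some group twice}]\ge f(X)-r\binom L2\frac{s^2}{b^2}\ge f(X)-\frac1{200}.
\qedhere
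\]
\end{proof}

\begin{lemma}\label{lem:sound}
Let $p$ be $\epsilon$-far from $\cP$, and let $X\sim p^b$. With probability at least $1-e^{-kL}$, every $Y$ that
differs from $X$ in at most $k$ positions has $f(Y)<1/2$.
\end{lemma}

\begin{proof}
Let $\cE=\{y\in[n]^b:f(y)\ge1/2\}$, which we may assume is nonempty. Let $\lambda=k/b=t/s$ and
$\mu=(1-\lambda)p+\lambda U_n$. Define $D$ by $\mu^b(\cE)=e^{-D}$.

\emph{Step 1: it suffices to show that $D\ge2kL$.} Expanding the product gives, for every $y$,
\[
\mu^b(y)\ge(1-\lambda)^{b-k}\Big(\frac\lambda n\Big)^k\sum_{|B|=k}\ \prod_{i\notin B}p(y_i).
\]
The sum is an upper bound on the probability that $X$ is within Hamming distance $k$ of $y$. Also
$(1-\lambda)^{-(b-k)}=(1+\frac k{b-k})^{b-k}\le e^k$. Summing over $y\in\cE$,
\[ \Pr[X\text{ is within distance $k$ of }\cE]\le(en/\lambda)^k\mu^b(\cE)\le e^{kL-D}. \]

\emph{Step 2: finding $s$ nearly independent coordinates.} Let $Y$ have law $\mu^b$ conditioned on $\cE$. This law is
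exchangeable, and its relative entropy with respect to $\mu^b$ is $D$. For $0\le j<b$, let $Q_j$ be the conditional law
of $Y_{j+1}$ given $Y_{\le j}$, and let $\kappa_j=\E\,\KL(Q_j\|\mu)$. The chain rule gives $\sum_{j<b}\kappa_j=D$.

For $j\le j'<b$, exchangeability gives $\E[Q_{j'}\mid Y_{\le j}]=Q_j$. Taking expectations in the identity
$\KL(Q_{j'}\|\mu)=\KL(Q_{j'}\|Q_j)+\sum_xQ_{j'}(x)\ln\frac{Q_j(x)}{\mu(x)}$ therefore yields
\begin{equation}\label{eq:increment}
\E\,\KL(Q_{j'}\|Q_j)=\kappa_{j'}-\kappa_j .
\end{equation}
In particular the $\kappa_j$ are nonnegative and nondecreasing, so $\kappa_{b/2}\le2D/b$. Since $2s$ divides $b$, some
$j\in\{0,s,2s,\dots,b/2-s\}$ satisfies
\[ \kappa_{j+s}-\kappa_j\le\frac{2s}{b}\cdot\frac{2D}{b}. \]
Fix this $j$, and let $\nu$ be the conditional law of $(Y_{j+1},\dots,Y_{j+s})$ given $Y_{\le j}$. By the chain rule
and~\eqref{eq:increment},
\[ \E\,\KL(\nu\|Q_j^s)=\sum_{i=0}^{s-1}(\kappa_{j+i}-\kappa_j)\le\frac{4s^2D}{b^2}. \]
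Pinsker's inequality, combined with Jensen's and Markov's inequalities respectively, gives
\begin{equation}\label{eq:pinsker}
\E\,\tv(\nu,Q_j^s)\le\frac{s\sqrt{2D}}{b},\qquad
\Pr\Big[\|Q_j-\mu\|_1>\frac\epsilon4\Big]\le\frac{32\kappa_j}{\epsilon^2}\le\frac{64D}{b\epsilon^2}.
\end{equation}

\emph{Step 3: using the soundness of $\cA$.} By~\eqref{eq:setup}, $\|\mu-p\|_1\le2t/s\le\epsilon/4$. So whenever
$\|Q_j-\mu\|_1\le\epsilon/4$, the distribution $Q_j$ is $(\epsilon/2)$-far from $\cP$, and $\cA$ accepts a sample from
$Q_j^s$ with probability at most $1/100$. On the other hand, by exchangeability, $\cA$ accepts
$(Y_{j+1},\dots,Y_{j+s})$ with probability $\E f(Y)\ge1/2$. With~\eqref{eq:pinsker} we get
\[ \frac12\le\frac1{100}+\frac{s\sqrt{2D}}{b}+\frac{64D}{b\epsilon^2}. \]
One of the last two terms is at least $1/5$. Hence, using~\eqref{eq:setup} again,
\[ D\ge\min\Big\{\frac{b^2}{50s^2},\frac{b\epsilon^2}{320}\Big\}\ge200\,t^2L^2=2kL.\qedhere \]
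\end{proof}

We now compare $\hat f$ with $f$. Fix $X$, $B$ and a $B$-completion $Y$. Since $\E|I\cap B|=sk/b=t$, we have
$|I\cap B|>20t$ with probability at most $1/20$. So $\hat f(B,Y)$ is an average of $R$ independent Boolean variables
whose common mean lies in $[f(Y)-1/20,\,f(Y)]$. There are at most $b^kn^r$ pairs $(B,Y)$. By Hoeffding's inequality,
except with probability $2b^kn^re^{-R/200}\le1/100$, all of them satisfy
\begin{equation}\label{eq:estimate}
f(Y)-\frac1{10}\le\hat f(B,Y)\le f(Y)+\frac1{20}.
\end{equation}

Suppose that $p\in\cP$. Then $\E f(X)\ge0.99$, so $f(X)\ge0.8$ with probability at least $0.95$ by Markov's
inequality. If this and~\eqref{eq:estimate} hold, Lemma~\ref{lem:complete} gives every $B$ a completion with
$\hat f(B,Y)\ge0.695$. Thus $Z=k+1$.

Suppose that $p$ is $\epsilon$-far from $\cP$. If~\eqref{eq:estimate} and the event of Lemma~\ref{lem:sound} hold,
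then $\hat f(B,Y)<0.55$ for all pairs. Thus $Z=0$.

In both cases the output is correct with probability at least $0.94\cdot5/6>2/3$.

\subsection*{Privacy}

Fix the tuples $I_j$ and all values $A_j(y)$, whose joint law does not depend on the data. Let $X$ and $X'$ be chunks
that differ only in position $i$. A set $B$ that contains $i$ has the same completions for $X$ and $X'$, so it is
repairable for both or for neither. Consequently, if $H$ is contained in no repairable set for $X$, then $H\cup\{i\}$
is contained in no repairable set for $X'$. Thus $Z(X')\le Z(X)+1$, and by symmetry $Z$ has sensitivity at most one.

A changed record lies in the chosen chunk with probability $1/M$. So the probability of either output changes by at
most $\frac{2}{3M(k+1)}\le\xi/6$. Each output has probability at least $1/6$ on every dataset. The ratio between
neighbors is therefore at most $1+\xi\le e^\xi$.

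\subsection*{Samples, calls and time}

The number of samples is $Mb\le4b/(k\xi)+b=4s/(t\xi)+100\,stL$.

The value $A_j(y)$ is needed only if $y$ differs from $X_{I_j}$ in at most $20t$ positions. For each $j$ there are at
most $(ns)^{20t}$ such sequences. Since $b\le s^2$, $k\le b$ and $r\ln n\le k$, we have $R=\poly(s)$. The number of
calls is therefore $(ns)^{O(t)}$.

Enumerating the pairs $(B,Y)$, and then the sets $H$ of size at most $k+1$, takes time polynomial in $b^kn^r$. Finally
$b^kn^r\le s^{200t^2L}\,n^{100t^2}=(ns)^{O(t^2\log s)}$. \qed

\end{document}
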